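# Bootstrap penalties that are valid for every data generating process

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper constructs a bootstrap penalty that needs no assumption on dependence or heterogeneity. The wild bootstrap quantile is taken at half the nominal level and increased by a correction computed from the sample. The result bounds the prequential estimation error of a VC class, in finite samples, under every process. Under a second VC condition, met by linear classifiers, trees and neural networks, the correction is asymptotically negligible whenever the data happen to be stationary and β-mixing with exponent larger than one. The halving of the level and the mixing exponent are both sharp. The second VC condition cannot be dropped: for some class of VC dimension at most three, no penalty that is valid for every process has a rate of convergence on iid data.

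**Keywords** Classification · Martingale empirical process · Model selection · Prequential risk · Wild bootstrap

## 1 Introduction

This paper asks whether a penalty can be valid for all processes and yet be essentially the bootstrap penalty when the data are well behaved.

Resampling penalties are well understood for iid observations (Koltchinskii 2001; Fromont 2007). Sancetta (2010) observed that, once risk is defined as an average of conditional expectations, the estimation error is a martingale. Independent multipliers can then be used without modelling the dependence. His bound is asymptotic, requires the quadratic variation to converge, and uses entropy in the uniform distance. The last requirement excludes classification, and he asked whether less smooth classes could be admitted.

Later work revealed an obstacle. For a class of sets, the martingale law of large numbers holds uniformly over the class and over all processes only if the Littlestone dimension is finite (Rakhlin et al. 2015; see also Dawid and Tewari 2020). This fails already for thresholds on the line. Results for such classes therefore restrict the process, through conditions on conditional variances (Levental 1989), mixing (Arcones and Yu 1994) or conditional densities (Block et al. 2024). The resulting bounds offer no protection when the restriction fails.

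Here the restriction is replaced by a statistic. Theorem 1 gives a corrected bootstrap bound that holds for every process. Theorem 3 shows that the correction is negligible under weak dependence, whose strength need not be known. Hence assumptions on the process affect the size of the penalty but not its validity. The same division appears in the testable learning of Rubinfeld and Vasilyan (2023).

The main difficulty is that the conditional risk depends on values of the loss at points that were never observed. Sequential covers built from the sample (Lazaric and Munos 2009; Wu et al. 2022; Wu and Szpankowski 2026) do not control these values. We control them with a predictor that may abstain and that is driven by counts of shattered sets. Such predictors are due to Goel et al. (2023), and were developed by Yu and Blanchard (2026) and Blanchard et al. (2026). Coding a function by the mistakes of a predictor follows Ben-David et al. (2009). The comparison with the bootstrap uses a smooth maximum, as in Chernozhukov et al. (2013) and, for martingales, Belloni and Oliveira (2018). It is arranged here so that all its error terms are observable.

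Section 2 states the inequalities and applies them to model selection. Section 3 shows what cannot be improved. Proofs are in Sect. 4.

### 1.1 Background

#### 1.1.1 Prequential risk

A *process* is a sequence $Z_1,\dots,Z_n$, $n\ge3$, with values in a standard Borel space $\mathcal Z$, adapted to some filtration $(\mathcal G_i)_{i\ge0}$. Let $P_i$ be the conditional law of $Z_i$ given $\mathcal G_{i-1}$. For $f$ in a class $\mathfrak F$ of losses with values in $[0,1]$, and $I\subset\{1,\dots,n\}$, put

$$\mathcal R(f):=\frac1n\sum_{i=1}^nP_if,\qquad \mathcal R_n(f):=\frac1n\sum_{i=1}^nf(Z_i),\qquad S_I(f):=\sum_{i\in I}\big[P_if-f(Z_i)\big].$$

Write $S(f):=n[\mathcal R(f)-\mathcal R_n(f)]$. Penalties are expressed on the scale of $S$, so their usual order is $\sqrt n$. As in Sancetta (2010), suprema and selections are assumed measurable.

#### 1.1.2 Honest penalties

**Definition 1** A statistic $pen=pen(Z_1,\dots,Z_n)$ is *honest at level* $\alpha$ if $\Pr(\sup_{f\in\mathfrak F}S(f)>pen)\le\alpha$ for every process.

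**Example 1** Let $f_\theta(x,y):=1\{y(\theta-x)\le0\}$, $y=\pm1$, be the loss of a threshold classifier. Take iid fair signs $Y_i$ and $X_i:=\sum_{l<i}3^{-l}Y_l$. Then $\mathcal R(f_\theta)\ge1/2$ for all $\theta$, while $\mathcal R_n(f_\theta)=0$ at $\theta=X_{n+1}$. An honest penalty must be of order $n$ on such samples. The wild bootstrap penalty is $O(\sqrt n)$ on every sample.

## 2 Risk minimization without conditions on the process

**Condition 1** *There is a class of sets $\mathfrak C$ containing $\{f>x\}$ for all $f\in\mathfrak F$ and $x\in(0,1)$. Both $\mathfrak C$ and the class of subgraphs $\{(z,x):f(z)>x\}$ have VC dimension at most $d$, where $d\ge1$.*

For zero-one losses this says only that $\mathfrak F$ is a VC class.

**Notation 1** *Set*
$$L:=d\ln^3n,\quad h:=d\log_2(n+1),\quad s:=\lceil2h\rceil,\quad m:=\lceil n^{2/5}\rceil,\quad B:=\lfloor n/m\rfloor.$$
*Let $\pi_1,\dots,\pi_n$ be iid standard Gaussian, independent of the data, with average $\bar\pi$. Define*
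$$W:=\sup_{f\in\mathfrak F}\sum_{i=1}^n(\pi_i-\bar\pi)f(Z_i),\qquad W_\alpha:=\inf\{x:{\Pr}^*(W>x)\le\alpha\},$$
*where a star means that the data are held fixed. The letter $c$ denotes absolute constants, and $\lesssim$ is inequality up to such a constant.*

The correction has two ingredients. The first measures heterogeneity.

**Definition 2** Let $I_r:=\{(r-1)m+1,\dots,rm\}$ and $\mathfrak H:=\{fg,\ |f-g|:f,g\in\mathfrak F\cup\{1\}\}$. The *drift* of the sample is
$$\Delta:=\sum_{r=2}^B\Delta_r,\qquad \Delta_r:=\sup_{g\in\mathfrak H}\frac1m\Big|\sum_{i\in I_r}g(Z_i)-\sum_{i\in I_1}g(Z_i)\Big|.$$

The second measures how far new observations enter regions that earlier ones left unexplored. A *word* is a finite sequence of letters $(z,b)\in\mathcal Z\times\{0,1\}$, and juxtaposition denotes concatenation. A word is *realizable* if some $C\in\mathfrak C$ has $1_C(z)=b$ for all its letters. It is *coherent* if all its subsequences of length at most $d+1$ are realizable.

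For a word $w$ and $y=(y_1,\dots,y_l)\in\mathcal Z^l$, let $N(w;y)$ be the number of sets $J\subset\{1,\dots,l\}$ such that $wu$ is coherent for every labelling $u$ of $(y_j)_{j\in J}$.

**Definition 3** For $t=1,2,4,\dots$, $t<n$, let $J_t:=\{t+1,\dots,\min(2t,n)\}$. For $1\le q\le t$, put $k:=\lfloor t/q\rfloor$, $y^l:=(Z_q,Z_{2q},\dots,Z_{lq})$ and
$$\gamma_{t,q}(w,z):=\frac1k\sum_{l=0}^{k-1}\log_2\frac{N(w;y^lz)}{N(w;y^l)}.$$
The *novelty* of the sample is
$$A:=\sum_t\ \min_{1\le q\le t}\ \sup_w\ \sum_{i\in J_t}\gamma_{t,q}(w,Z_i),$$
where $w$ ranges over realizable words of length at most $s$.

**Remark 1** For thresholds, a word confines $\theta$ to an interval, and $N(w;y)$ is one plus the number of covariates of $y$ in that interval. So $A$ is large when later covariates pile up in an interval that earlier ones left nearly empty. This happens in Example 1. Unlike $W_\alpha$, the statistic $A$ depends on the order of the observations.

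The correction is
$$\Gamma:=L(1+A)+\min\Big\{\sqrt{nL},\ \Delta+mL^{3/2}\Big\}.$$

**Theorem 1** *There is an absolute constant $c$ such that, under Condition 1, for every process and every $\alpha\in(0,1)$,*
$$\Pr\Big(\sup_{f\in\mathfrak F}S(f)>W_{\alpha/2}+c\,\Gamma\Big)\le\alpha+e^{-L}.$$
*The same holds with $-S$ in place of $S$.*

The proof rests on the following local inequality.

**Theorem 2** *Under Condition 1, for every process, with probability at least $1-e^{-L}/2$,*
$$|S_I(f-g)|\lesssim\sqrt{L\sum_{i\in I}|f(Z_i)-g(Z_i)|}+L(1+A)$$
*simultaneously for all $f,g\in\mathfrak F\cup\{0\}$ and all intervals $I\subset\{1,\dots,n\}$.*

In particular, on this event every classifier without training errors has prequential risk $\lesssim L(1+A)/n$.

### 2.1 Size of the correction

Let $\mathcal W$ be the set of words of length at most $d$.

**Condition 2** *The sets $\{u\in\mathcal W:vu\text{ is realizable}\}$, $v\in\mathcal W$, form a VC class.*

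For models that grow with $n$, a quantitative version is needed. Given $z_1,\dots,z_n$, the *profile* of $w$ is the set of words $u$ on these points such that $wu$ is coherent. Let $e^{H_n}$ be the maximum, over $z_1,\dots,z_n$, of the number of profiles of realizable words of length at most $s$.

For a stationary sequence, $\beta(q)$ is the β-mixing coefficient between $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge q}$.

**Theorem 3** *Suppose Condition 1 holds and the data are stationary.*

(i) *For every $a>1$ there is $\epsilon>0$ such that, if $\beta(q)=O(q^{-a})$ and $d+H_n=O(n^\epsilon)$, then $\Gamma=O_p(n^{1/2-\epsilon})$. The class may depend on $n$. The restriction on $d+H_n$ holds for every fixed class satisfying Condition 2.*

(ii) *For a fixed class satisfying Condition 2, and geometrically decreasing $\beta(q)$, we have $A=O_p(\ln^{d+3}n)$ and $\Gamma=O_p(n^{2/5}\ln^{9/2}n)$.*

In these cases the honest penalty equals $W_{\alpha/2}+o_p(\sqrt n)$.

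### 2.2 Bootstrap model selection

Let $\mathfrak F_1,\dots,\mathfrak F_K$ satisfy Condition 1, each with its own $d$. Proceed as follows:

1. In each model find an empirical risk minimizer $\hat f_k$.
2. Compute $pen_k:=W_{\alpha/(2K)}+c\Gamma$ for $\mathfrak F_k$, with $c$ as in Theorem 1.
3. Choose $\hat k$ to minimize $\mathcal R_n(\hat f_k)+pen_k/n$.

**Corollary 1** *For every process, with probability at least $1-2\alpha-2Ke^{-\ln^3n}$,*
$$\mathcal R(\hat f_{\hat k})\le\mathcal R_n(\hat f_{\hat k})+\frac{pen_{\hat k}}n\le\min_{k\le K}\Big\{\inf_{f\in\mathfrak F_k}\mathcal R(f)+\frac{2pen_k}n\Big\}.$$

The middle term is observable. The infimum is taken after the path is realized, so the comparison is with the best function in hindsight.

**Remark 2** By Gaussian concentration, $W_\alpha\le\mathbb E^*W+\hat\sigma\sqrt{2n\ln(1/\alpha)}$, where $\hat\sigma^2$ is the largest sample variance over $\mathfrak F$. By Jensen's inequality, $\mathbb E^*W\le\mathbb E^*\sup_f\sum_i\pi_if(Z_i)$, which is Sancetta's penalty with Gaussian weights.

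**Remark 3** The constant and the logarithms in $\Gamma$ have not been optimized. No claim is made that $\Gamma$ is small at moderate sample sizes, or cheap to compute.

### 2.3 Remarks on Condition 2

**Proposition 1**

(i) *For a fixed class, Conditions 1 and 2 imply $H_n=O(\ln^{d+1}n)$.*

(ii) *Both conditions hold if $\mathfrak F=\{f_\theta\}$ and $(\theta,z)\mapsto f_\theta(z)$ is definable in an o-minimal structure on the real field.*

(iii) *Let $f_\theta(z)\in\{0,1\}$ be determined by the signs of $r$ polynomials of degree at most $D$, $D\ge2$, in $(\theta,z)\in\mathbb R^k\times\mathbb R^p$. Then $d$ and $H_n/\ln^2n$ can be bounded by a fixed polynomial in $k$, $p$ and $\ln(rD)$.*

By Wilkie (1996), part (ii) covers every bounded loss built from finitely many arithmetic operations, comparisons, exponentials and logarithms. Examples are linear classifiers, trees of bounded size, threshold autoregressions with truncated loss, and networks with ReLU, sigmoid or softmax units. By part (iii), Theorem 3 also applies to ReLU classifiers whose size is a small power of $n$.

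The number $H_n$ is a relative of the reduction dimension of Yu and Blanchard (2026), who count restrictions of the class under many constraints. Checking only $d+1$ letters at a time is what allows $H_n$ to be controlled by a single VC condition.

## 3 Limits to honest penalization

**Theorem 4**

(i) *(The level.) If $pen$ is honest at level $\alpha$, then for iid data and every $x\ge0$,*
$$\Pr\Big(\max_{j\le n}\sup_{f\in\mathfrak F}S_{\{1,\dots,j\}}(f)>x\ge pen\Big)\le\alpha.$$
*In particular, let $\mathfrak F$ consist of one function with positive variance under $Q$. If $pen_n=W_{\alpha'}+o_p(\sqrt n)$ under $Q^n$ and $pen_n$ is honest at level $\alpha+o(1)$, where $\alpha,\alpha'\in(0,1)$, then $\alpha'\le\alpha/2$.*

(ii) *(The mixing exponent.) For every $a\in(0,1)$ there is a stationary process with $\beta(q)=O(q^{-a})$ such that, for the class of Example 1, $n^{-1/2}\sup_fS(f)\to\infty$ in probability.*

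(iii) *(Condition 2.) There is a class of indicators on a countable space, of VC dimension at most three, with the following property. For every sequence $r_n\to0$ there is a law $Q$ such that all penalties $pen_n$ that are honest at level $\alpha$ satisfy*
$$\limsup_{n\to\infty}Q^n(pen_n\ge nr_n)\ge1-\alpha.$$

Part (ii) also shows that the uncorrected bootstrap can fail for classification with stationary β-mixing data.

In part (iii), $\sup_fS(f)=O_p(\sqrt n)$ under $Q^n$ by the VC inequality. The estimation error is small, but no honest penalty can certify this, even one designed with knowledge of $Q$. The statement concerns bounds that are uniform over the model. It does not exclude certifying a particular estimator by sample splitting, and it does not say that Condition 2 is necessary for each individual class.

## 4 Technical details and proofs

Theorem 2 is proved first. It reduces Theorem 1 to a finite family chosen from the first $m$ observations, which is then compared with the bootstrap. Three standard results are collected in Sect. 4.5.

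### 4.1 Proof of Theorem 2

**Lemma 1** *For realizable $w$, $y$ of length at most $n$, and $z\in\mathcal Z$,*
$$1\le N(w;y)\le2^h,\qquad N(w;y)\le N(w;yz)\le2N(w;y),$$
$$N(w(z,0);y)+N(w(z,1);y)\le N(w;yz).$$

*Proof* The counted sets include the empty set and are closed under taking subsets. None has more than $d$ elements, for otherwise $\mathfrak C$ would shatter $d+1$ points. This gives the first line.

In the second line, a set counted by either term on the left is counted on the right. A set counted by both terms is also counted on the right with the index of $z$ added. □

In particular $0\le\gamma_{t,q}\le1$. Fix $t,q$, and define
$$\Psi(w):=\frac1k\sum_{l<k}\log_2N(w;y^l),\qquad \log_20:=-\infty.$$
For realizable $w$ we have $0\le\Psi(w)\le h$. By Lemma 1 and concavity of the logarithm,
$$\min_{b\in\{0,1\}}\Psi(w(z,b))\le\Psi(w)+\gamma_{t,q}(w,z)-1.\tag{1}$$
Say that $w$ *abstains* at $z$ if $\gamma_{t,q}(w,z)>1/2$. Its *guess* at $z$ is the label $b$ that maximizes $\Psi(w(z,b))$, with ties resolved as $0$.

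Next introduce a tangent sequence. Let $U_i$ be iid uniform variables independent of $\mathcal G_n$, and use $U_i$ to draw $Z_i'$ from $P_i$. Given $\mathcal H_{i-1}:=\mathcal G_{i-1}\vee\sigma(U_1,\dots,U_{i-1})$, the variables $Z_i,Z_i'$ are iid. Given $\mathcal G_n$, the $Z_i'$ are independent with laws $P_i$.

For a sequence of functions $e=(e_i)$, write $|e|_Z:=\sum_i|e_i(Z_i)|$, and similarly $|e|_{Z'}$.

**Lemma 2** *Let $e_i:\mathcal Z\to\{-1,0,1\}$ be $\mathcal H_{i-1}$-measurable random functions, and $x>0$. With probability at least $1-8ne^{-x}$,*
$$\Big|\sum_i[e_i(Z_i')-e_i(Z_i)]\Big|\le2\sqrt{x(|e|_Z+|e|_{Z'})}.\tag{2}$$

*Proof* The differences $\delta_i:=e_i(Z_i')-e_i(Z_i)$ are conditionally symmetric. Put $V:=\sum\delta_i^2$. Since $\cosh y\le e^{y^2/2}$, we have $\mathbb E\exp(\lambda\sum\delta_i-\lambda^2V/2)\le1$ for every $\lambda$, as in de la Peña (1999).

Apply Markov's inequality on $\{V=v\}$ with $\lambda=\pm\sqrt{2x/v}$, for $v=1,\dots,4n$. This gives $|\sum\delta_i|\le\sqrt{2xV}$ with the stated probability. Finally, $V\le2(|e|_Z+|e|_{Z'})$. □

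*Proof of Theorem 2* Write $\Lambda:=L(1+A)$.

*Step 1: a finite family of predictable functions.* A *code* specifies, for each $t$, a value $q\le t$ and at most $s$ distinct times in $J_t$. To each of these times $i$ it attaches a label and a choice between $Z_i$ and $Z_i'$. There are at most $[n(4n+1)^s]^{\lceil\log_2n\rceil}\le e^{cL}$ codes.

Given a code and $i\in J_t$, let $w_i$ be the word formed by the letters specified at the times of $J_t$ before $i$. Let $g_i(z)$ be its guess and $u_i(z)$ the indicator that it abstains. Put $g_i=u_i=0$ if $i=1$ or if $w_i$ is not realizable. These functions are $\mathcal H_{i-1}$-measurable. Add a null code with $g=u=0$.

Apply Lemma 2 to all sequences $(u_i)$, $(1_I(i)(g_i-\tilde g_i))$ and $(1_I(i)|g_i-\tilde g_i|)$, over all pairs of codes and all intervals $I$. Taking $x$ to be a sufficiently large multiple of $L$, (2) holds for all of them on an event $E$ with $\Pr(E^c)\le e^{-L}/8$. For nonnegative $e$, (2) implies
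$$|e|_{Z'}\le3|e|_Z+4x.\tag{3}$$

*Step 2: every set has an accurate code.* Fix an outcome in $E$ and $C\in\mathfrak C$. For each $t$, take the $q$ that attains the minimum in $A$, and run through $J_t$ starting with the empty word.

Suppose that at time $i$, at one of $Z_i,Z_i'$, the current word does not abstain and its guess differs from $1_C$. Then append that point with the label given by $C$. The word stays realizable, and by (1) each addition lowers $\Psi$ by at least $1/2$. So there are at most $s$ additions in $J_t$, and they define a code.

At all times except $1$ and the times of additions, $|1_C-g_i|\le u_i$ at both $Z_i$ and $Z_i'$. At most $s+1$ words occur in each $J_t$, and $u_i\le2\gamma_{t,q}(w_i,\cdot)$. Hence $|u|_Z\le2(s+1)A$. By (3),
$$|1_C-g|_Z+|1_C-g|_{Z'}\lesssim\Lambda.\tag{4}$$
For the empty set, (4) holds with the null code.

Let $\varphi:=1_C-1_{C'}$ with $C,C'\in\mathfrak C\cup\{\emptyset\}$. Put $\nu:=\sum_I|\varphi(Z_i)|$ and $\nu':=\sum_I|\varphi(Z_i')|$. Combining (2), (3) and (4) for the two codes, we obtain on $E$
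$$\nu'\lesssim\nu+\Lambda,\qquad\Big|\sum_{i\in I}[\varphi(Z_i')-\varphi(Z_i)]\Big|\lesssim\sqrt{L\nu}+\Lambda.\tag{5}$$

*Step 3: removal of the tangent sequence.* With probability at least $1-e^{-L}/2$, $\Pr(E^c\mid\mathcal G_n)<1/4$. Fix such an outcome of the original process, and then fix $C,C'$ and $I$. Put $\mu:=\sum_IP_i|\varphi|$. By Chebyshev's inequality, each of
$$\Big|\sum_{i\in I}[\varphi(Z_i')-P_i\varphi]\Big|\le2\sqrt\mu,\qquad\nu'\ge\mu-2\sqrt\mu$$
fails with conditional probability at most $1/4$. So some value of $(U_i)$ satisfies both inequalities and (5). It follows that $\mu\le2\nu'+4\lesssim\nu+\Lambda$, and then that $|S_I(\varphi)|\lesssim\sqrt{L\nu}+\Lambda$.

Finally, $f-g=\int_0^1(1\{f>x\}-1\{g>x\})\,dx$, and the absolute value of the integrand integrates to $|f-g|$. Integrate the last bound over $x$ and use Jensen's inequality. □

### 4.2 Proof of Theorem 1

In this subsection $\|\cdot\|$ is the maximum norm on $\mathbb R^M$, and $\mathbf 1:=(1,\dots,1)$. Define
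$$\chi(x):=\frac{T(x)}{1+T(x)},\qquad T(x):=\sum_{k=1}^Me^{x_k/m}.$$
The next lemma allows Taylor errors to be absorbed by a shift in the direction $\mathbf 1$.

**Lemma 3** *Let $\phi$ be an average of translates of $\chi$, and $\rho:=m\sum_k\partial_k\phi$. Then $\rho>0$ and*
$$\sum_{k,l}|\partial_{kl}\phi|\le\frac{3\rho}{m^2},\qquad\sum_{k,l,j}|\partial_{klj}\phi|\le\frac{13\rho}{m^3},\qquad\rho(x+v)\le e^{\|v\|/m}\rho(x).$$

*Proof* The properties are preserved by translation and averaging, so take $\phi=\chi$. With $p_0:=1/(1+T)$ and $p_k:=p_0e^{x_k/m}$,
$$m\partial_k\chi=p_0p_k,\qquad m^2\partial_{kl}\chi=p_0p_k(\delta_{kl}-2p_l),$$
$$m^3\partial_{klj}\chi=p_0p_k\big[(\delta_{kj}-2p_j)(\delta_{kl}-2p_l)-2p_l(\delta_{lj}-p_j)\big].$$
Summing absolute values gives the first two bounds. The third holds because $\rho=T/(1+T)^2$ satisfies $|d\ln\rho/d\ln T|\le1$. □

**Lemma 4** *Let $f_1,\dots,f_M\in\mathfrak F$ be chosen $\mathcal G_m$-measurably, with $\ln M\le2L$. Put $I:=I_2\cup\dots\cup I_B$. Then*
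$$\Pr\Big(\max_kS_I(f_k)>W_{\alpha/2}+c(\Delta+mL^{3/2})\Big)\le\alpha+e^{-L}/2.$$
*The same holds for $-S_I$.*

*Proof* Let $a_r:=c_1(\Delta_r+L^{3/2}m^{-1/2})$, where the absolute constant $c_1\ge1$ is fixed below. We may assume $c_1(1+L^{3/2}m^{-1/2})\le m$. Otherwise $n\le m^{5/2}\lesssim mL^{3/2}$, and the claim is trivial because $W_{\alpha/2}\ge0$. Thus $a_r\le m$ and $L\le m$.

*Step 1: completing the martingale.* Let $\mathbf f:=(f_1,\dots,f_M)$ and $v_i:=\mathbf f(Z_i)-m^{-1}\sum_{j\in I_1}\mathbf f(Z_j)$. Adjoin independent fair signs $\varepsilon_i$ to the filtration, and for $i>m$ set
$$\xi_i:=\mathbb E_{i-1}v_i-v_i+\varepsilon_i\mathbb E_{i-1}v_i.$$
These are martingale differences with $\|\xi_i\|\le2$ and $\mathbb E_{i-1}\xi_i\xi_i^\top=\mathbb E_{i-1}v_iv_i^\top$.

Put $\Xi_r:=\sum_{I_r}\xi_i$ and $V_r:=\sum_{I_r}v_iv_i^\top$. Every entry of $V_r-V_1$ is at most $3m\Delta_r$ in absolute value. Let $G$ be, given the data, a centred Gaussian vector with covariance $V_1$.

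*Step 2: one block.* Let $\mathbb E'$ be expectation given the past at the start of $I_r$, $r\ge2$. Let $x$, and $\phi$ as in Lemma 3, be known at that time. We claim that
$$\mathbb E'\phi(x+\Xi_r-a_r\mathbf 1)\le\mathbb E^*\phi(x+G).\tag{6}$$

Since $\|\Xi_r\|+a_r\le3m$, Lemma 3 gives
$$\phi(x+\Xi_r-a_r\mathbf 1)\le\phi(x+\Xi_r)-e^{-3}a_r\rho(x)/m.$$
The coordinates of $\Xi_r$ and $G$ are conditionally sub-Gaussian with variance parameter at most $4m$. As $\ln M\le2L\le2m$,
$$\mathbb E'\|\Xi_r\|^3e^{\|\Xi_r\|/m}+\mathbb E^*\|G\|^3e^{\|G\|/m}\lesssim(mL)^{3/2}.$$
Expand $\phi$ around $x$. The linear terms have mean zero, and $\mathbb E'\Xi_r\Xi_r^\top=\mathbb E'V_r$. By Lemma 3,
$$\begin{aligned}\mathbb E'\phi(x+\Xi_r)-\mathbb E^*\phi(x+G)&\le\tfrac12\langle\nabla^2\phi(x),\mathbb E'V_r-V_1\rangle+\frac{c\rho(x)(mL)^{3/2}}{m^3}\\&\le\frac{c\rho(x)}m\big(\mathbb E'\Delta_r+L^{3/2}m^{-1/2}\big).\end{aligned}$$
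Here $c$ does not depend on $c_1$, so $c_1\ge e^3c$ gives (6).

*Step 3: all blocks.* Put $\delta:=e^{-L}/8$, $\Xi:=\sum_{r\ge2}\Xi_r$ and $X:=\sqrt{B-1}\,G$. Since $B\le m^{3/2}$,
$$\bar a:=\sum_{r\ge2}a_r\le c_1(\Delta+mL^{3/2}).$$
Define the $\mathcal G_m$-measurable number $x_0$ by $\mathbb E^*\chi(X-x_0\mathbf 1)=\alpha/2+\delta$. Apply (6) for $r=B,\dots,2$, with $\phi=\mathbb E^*\chi(\cdot+\sqrt{B-r}\,G)$. This yields
$$\mathbb E\chi\big(\Xi-(x_0+\bar a)\mathbf 1\big)\le\alpha/2+\delta.$$
Let $b:=m\ln(M/\delta)\lesssim mL$. Then
$$1\{\max_kx_k\ge b\}-\delta\le\chi(x)\le1\{\max_kx_k>-b\}+\delta.\tag{7}$$
Hence some coordinate of $\Xi$ reaches $x_0+\bar a+b$ with probability at most $\alpha/2+2\delta$.

Given $\mathcal G_n$, this threshold is fixed, and coordinate $k$ of $\Xi$ equals $S_I(f_k)$ plus a symmetric variable. Taking the $k$ that maximizes $S_I(f_k)$, we get
$$\Pr\Big(\max_kS_I(f_k)\ge x_0+\bar a+b\Big)\le\alpha+4\delta.\tag{8}$$

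*Step 4: comparison with the bootstrap.* Fix the data. Let $Y:=\sum_{i\le n}(\pi_i-\bar\pi)\mathbf f(Z_i)$, independent of $X$. For $g\in\mathfrak H$, the averages of $g$ over the whole sample and over $I_1$ differ by at most $m(\Delta+1)/n$. Also $n-(B-1)m\le2m$. So the covariance matrices of $X$ and $Y$ differ entrywise by at most $\kappa:=3m\Delta+5m$.

By Gaussian integration by parts and Lemma 3, for every $x$ the function
$$u\mapsto\mathbb E^*\chi\big(\sqrt{1-u}\,X+\sqrt u\,Y+(2u\kappa/m-x)\mathbf 1\big)$$
has derivative at least $(2-3/2)\kappa m^{-2}\mathbb E^*\rho\ge0$ on $(0,1)$. Take $x=W_{\alpha/2}+b+2\kappa/m$. By (7) and $\max_kY_k\le W$,
$$\mathbb E^*\chi(X-x\mathbf 1)\le\mathbb E^*\chi\big(Y-(W_{\alpha/2}+b)\mathbf 1\big)\le\alpha/2+\delta.$$
Therefore $x_0\le x$, and (8) proves the lemma. For $-S_I$, replace $\xi_i$ by $-\xi_i$. □

*Proof of Theorem 1* Choose one representative in $\mathfrak F$ for each vector $(\lceil nf(Z_i)\rceil)_{i\le m}$. This vector is determined by the trace of the subgraph of $f$ on $nm$ points. By Lemma 7 there are at most $(nm+1)^d\le e^{2L}$ representatives, so Lemma 4 applies to them.

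If $\tilde f$ represents $f$, then $|f-\tilde f|\le1/n$ on the first block. Hence $\sum_I|f-\tilde f|(Z_i)\le1+m\Delta$. On the event of Theorem 2,
$$S(f)\le2m+S_I(\tilde f)+c\big\{\sqrt{L(1+m\Delta)}+L(1+A)\big\}.$$
Since $\sqrt{mL\Delta}\le\Delta+mL$, Lemma 4 gives the bound with the second term of the minimum in $\Gamma$. The bound with the first term follows on the same event from Theorem 2 with $g=0$. The argument for $-S$ is identical. □

*Proof of Corollary 1* With the stated probability, $\sup_{\mathfrak F_k}|S|\le pen_k$ for all $k$. Both inequalities then follow from the definition of $\hat k$. □

### 4.3 Proof of Theorem 3 and Proposition 1

**Lemma 5** *For stationary data and any $q\ge1$, there is an event $E$, on an extended space, with $\Pr(E^c)\le2n\beta(q)/q$ and*
$$\mathbb E[A1_E]\lesssim q(h+H_n)\ln n+n\beta(q).$$

*Proof* The terms of $A$ with $t<q$ contribute at most $2q$. Fix $t\ge q$ and split $J_t$ into residue classes modulo $q$. Each has at most $k+1$ elements. The points $Z_q,\dots,Z_{(k-1)q}$, followed by the observations in one nonempty class, form a sequence $\zeta_1,\dots,\zeta_M$. It has $k\le M\le\min(2k,n)$ and time gaps of at least $q$.

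Suppose first that the $\zeta_j$ are iid. Condition on their multiset, so that their order is uniformly random. Fix one word for each of the at most $e^{H_n}$ profiles on these points. The profile determines all the counts $N$ below.

For such a word let
$$\eta_l(z):=\log_2\frac{N(w;\zeta_1\dots\zeta_lz)}{N(w;\zeta_1\dots\zeta_l)}\in[0,1].$$
By telescoping, $\sum_{l<k}\eta_l(\zeta_{l+1})\le h$. Given the first $l$ points, the next is uniform among the remaining ones. Hence
$$K_w:=\sum_{l<k}\mathbb E[\eta_l(\zeta_{l+1})\mid\zeta_1,\dots,\zeta_l]\ge\frac1{2k}\sum_{l<k}\sum_{j=k}^M\eta_l(\zeta_j)=\frac12\sum_{j=k}^M\gamma_{t,q}(w,\zeta_j).$$
A variable $\eta\in[0,1]$ satisfies $\mathbb Ee^{-\eta}\le e^{-\mathbb E\eta/2}$. Successive conditioning therefore gives $\mathbb Ee^{K_w/2-h}\le1$. So $\mathbb E\max_wK_w\le2(h+H_n)$, and
$$\mathbb E\sup_w\sum_{j=k}^M\gamma_{t,q}(w,\zeta_j)\le4(h+H_n).$$

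In general, couple each sequence with an iid one by Lemma 8, using the same coupling of the first $k-1$ points for all residue classes. Let $E$ be the event that these initial points are unchanged for every $t$. Then $\Pr(E^c)\le\sum_t(t/q)\beta(q)\le2n\beta(q)/q$. On $E$, each other changed point alters the sum by at most one. Summing over classes and over $t$ finishes the proof. □

*Proof of Theorem 3* The maps $(f,g)\mapsto fg$ and $(f,g)\mapsto|f-g|$ are Lipschitz. So for $l$ iid observations, the expected supremum over $\mathfrak H$ of the absolute centred sum is $\lesssim\sqrt{dl}$. This is the maximal inequality for VC subgraph classes (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). Split each block into residue classes modulo $q'\le m$ and apply Lemma 8. This gives
$$\mathbb E\Delta\lesssim B\big\{\sqrt{dq'/m}+\beta(q')\big\}.$$

For (i), take $q'=\lceil m^{1/3}\rceil$, so that $\Delta=O_p(\sqrt d\,n^{7/15})$. In Lemma 5 take $q=\lceil n^b\rceil$ with $1/(1+a)<b<1/2$. Then $n\beta(q)/q\to0$ and $A=O_p(n^b(h+H_n)\ln n)$. The claim follows for small $\epsilon$.

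For (ii), take $q$ and $q'$ to be a large multiple of $\ln n$. For fixed classes, Proposition 1(i) bounds $H_n$. □

*Proof of Proposition 1* Let $w$ be realizable. Then $wu$ is coherent if and only if $u$ is coherent and $vu'$ is realizable for all nonempty subsequences $v$ of $w$ and $u'$ of $u$ with total length at most $d+1$. There are at most $(s+1)^d$ choices of $v$, and at most $(2n+1)^d$ words $u'$ on $n$ given points.

(i) Let $d'$ be the dimension in Condition 2. By Lemma 7, each $v$ has at most $((2n+1)^d+1)^{d'}$ possible patterns on the words $u'$. Hence $H_n\lesssim(s+1)^d\,d(d'+1)\ln n$.

(ii) Every definable family of sets in an o-minimal structure is a VC class (Laskowski 1992). Take $\mathfrak C$ to be the class of level sets. Level sets and subgraphs are definable. So is realizability of words of bounded length, which needs only an existential quantifier over the parameter and the level.

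(iii) Lemma 9(i) gives $2^d\le(cdrD)^k$ if $d$ points are shattered, so we can take $d\lesssim k\ln(krD)$. Fix the length and labels of $w$. By Lemma 9(ii), its profile is determined by the signs of at most
$$(s+1)^d(2n+1)^d\,((d+1)rD)^{ck(d+1)p}$$
polynomials of degree at most $D^{ck}$. Their variables are the at most $sp$ coordinates of $w$. Lemma 9(i) gives $H_n\lesssim sp\{d\ln(sn)+kdp\ln(drD)\}$. □

### 4.4 Proof of Theorem 4

*Proof of* (i) Let $\tau$ be the first $j$ with $\sup_fS_{\{1,\dots,j\}}(f)>x$, or $n$ if there is none. For fixed $z\in\mathcal Z^n$, consider the process that is iid with law $Q$ up to $\tau$ and equals $z_i$ afterwards. It has $S=S_{\{1,\dots,\tau\}}$. Apply honesty to this process and average over $z\sim Q^n$. The averaged law of the sample is $Q^n$, which gives the inequality.

For one function with variance $\sigma^2$, $W_{\alpha'}/\sqrt n\to\sigma z_{\alpha'}$ in probability, where $z_{\alpha'}$ is the upper Gaussian quantile. Take $x=\sigma y\sqrt n$, let $n\to\infty$, and then let $y\downarrow\max(z_{\alpha'},0)$. Donsker's theorem and the reflection principle give $\min(2\alpha',1)\le\alpha$. □

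*Proof of* (ii) Let $(T_j)_{j\in\mathbb Z}$ be iid with $\Pr(T_j\ge t)=t^{-1-a}$ for $t=1,2,\dots$. Let $(\varepsilon_{j,l})_{l\ge j}$ be independent fair signs. The index $J=J(i):=\min\{j\le i:j+T_j>i\}$ is a.s. finite. Define the stationary sequence $Z_i=(X_i,Y_i)$ by
$$X_i:=\sum_{l=J}^{i-1}3^{J-l}\varepsilon_{J,l},\qquad Y_i:=\varepsilon_{J,i}.$$
Recompute $(Z_i)_{i\ge q}$ using only indices $j\ge1$. The result is independent of $(Z_i)_{i\le0}$. It differs from the original with probability at most $\sum_{t>q}t^{-1-a}$. So $\beta(q)=O(q^{-a})$.

Moreover, $Y_i$ is a fair sign independent of $X_i$ and of the past. Hence $P_if_\theta\ge1/2$ for all $\theta$.

Take $\ell=\lceil n^b\rceil$ with $1/2<b<1/(1+a)$. Let $j^*$ be the first $j\ge1$ with $T_j\ge2\ell$. Then $j^*\le n/2$ with probability tending to one. Given $j^*$, the earlier $T_j$ are stochastically no larger than before conditioning. So the probability that $j+T_j>j^*+\ell$ for some $j<j^*$ is $O(\ell^{-a})$. Thus, with probability tending to one, $J(i)=j^*$ for at least $\ell$ times $i\le n$.

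At all these times the threshold $\theta:=\sum_{l\ge j^*}3^{j^*-l}\varepsilon_{j^*,l}$ has zero loss. Given $(T_j)$ and $(\varepsilon_{j^*,l})_l$, its losses at the other times are iid fair Bernoulli variables. Therefore $S(f_\theta)\ge\ell/2-O_p(\sqrt n)$. □

For (iii), consider the binary tree of depth $n$, whose root carries no label. A branch has one node at each depth $1,\dots,n$, and each of these nodes has a sibling.

**Lemma 6** *There are a finite set $\mathcal Z_n$, a class $\mathfrak C_n$ of its subsets with VC dimension at most three, a law $Q_n$, and a random injective labelling $\lambda$ of the nodes by $\mathcal Z_n$, such that for every branch:*

(a) *the labels of the $n$ siblings form a member of $\mathfrak C_n$;*

(b) *the law of the labels along the branch is within $1/n$ of $Q_n^n$ in total variation.*

The idea is that of secret sharing. Two nodes that lie on no common branch jointly reveal a large part of $\lambda$, which keeps the VC dimension small. The nodes of a single branch reveal almost nothing.

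*Proof* *The space.* For ranks $\sigma=1,\dots,n^3$, define finite sets recursively. Let $\mathcal M_\sigma$ be the set of partial labellings of the tree by points of rank below $\sigma$. Take a set of keys $K_\sigma$ so large that
$$\frac{4^n}{|K_\sigma|}+2^n\sqrt{\frac{|\mathcal M_\sigma|^n}{|K_\sigma|}}\le\frac1{2n^2}.\tag{9}$$
A point of rank $\sigma$ consists of the number $\sigma$, a key in $K_\sigma$, and one table for each $\sigma'<\sigma$. Its $\sigma'$-table is a map $K_{\sigma'}\to\mathcal M_{\sigma'}$. Let $\mathcal Z_n$ be the set of all points. Under $Q_n$ the rank is uniform, and the point is uniform given its rank.

*The class.* Write $\lambda^{<\sigma}$ for the restriction of $\lambda$ to nodes whose labels have rank below $\sigma$. Call $\lambda$ admissible if:

1. Two labels have equal rank exactly when their nodes have equal depth, and distinct nodes of equal depth have distinct keys.
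2. Whenever $v,v'$ lie on no common branch and the rank $\sigma$ of $\lambda(v)$ is below that of $\lambda(v')$, the $\sigma$-table of $\lambda(v')$ maps the key of $\lambda(v)$ to $\lambda^{<\sigma}$.

Let $\mathfrak C_n$ consist of the sets of sibling labels, over all admissible labellings and all branches.

*The dimension.* Suppose four points are shattered. They lie in one member, so their ranks are distinct. Call them $y_1,\dots,y_4$ in increasing order of rank, and let $\sigma$ be the rank of $y_3$.

No two of the siblings of a branch lie on a common branch. By property 2, all members containing $y_3$ and $y_4$ therefore come from labellings with the same $\lambda^{<\sigma}$. In all of these, $y_1$ and $y_2$ label the same nodes $v_1$ and $v_2$. Such a member contains $y_j$, $j=1,2$, exactly when its branch passes through the sibling of $v_j$.

Some branch passes through both siblings. Hence every branch through the deeper one passes through the other. One pattern on $y_1,y_2$ is thus missing, a contradiction.

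*The random labelling.* Assign distinct ranks to the $n$ depths uniformly at random. Then carry out stages $\sigma=1,\dots,n^3$. At stage $\sigma$, draw the $\sigma$-tables of all nodes of higher rank independently and uniformly. If rank $\sigma$ is used, draw distinct keys uniformly for its nodes and overwrite the entries prescribed by property 2. This is possible because $\lambda^{<\sigma}$ was completed at earlier stages. The labelling is admissible, so (a) holds.

*Proof of* (b). Fix the ranks and a branch, and condition on all stages before $\sigma$. Stage $\sigma$ contributes to the branch at most one key, and an array of at most $n$ tables with columns indexed by $K_\sigma$. If $\sigma$ is unused, this contribution is uniform.

Otherwise, replace the distinct keys by independent ones, at a cost of at most $4^n/|K_\sigma|$ in total variation. The key on the branch causes no overwriting in the array, and it is now uniform and independent of the array. Each of the fewer than $2^n$ other keys acts as a Markov kernel. It picks a uniform column and overwrites a fixed set of its entries by a fixed value.

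Applied to a uniform array, one such kernel produces a density that is an average of $|K_\sigma|$ independent variables with mean one, each bounded by $|\mathcal M_\sigma|^n$. By the Cauchy–Schwarz inequality, it moves the uniform law by at most $(|\mathcal M_\sigma|^n/|K_\sigma|)^{1/2}$. Kernels contract total variation, so these errors add. By (9), the contribution of the stage is within $1/(2n^2)$ of uniform.

Coupling stage by stage costs at most $1/(2n)$ over the $n$ used ranks. Replacing distinct ranks by independent ones costs at most another $1/(2n)$. □

*Proof of* (iii) Take the disjoint union of the spaces $\mathcal Z_n$ and the union of the classes $\mathfrak C_n$. Its VC dimension is at most three. Choose increasing $n_k$ with $r_{n_k}\le2^{-k-2}$ and $2^{-k}n_k\to\infty$. Put $Q:=\sum_{k\ge1}2^{-k}Q_{n_k}$.

Fix $n=n_k$. Draw $\zeta\sim Q^n$ and, independently, $\lambda$ from Lemma 6. Given $(\zeta,\lambda)$, define a process by a walk started at the root. If $\zeta_i\notin\mathcal Z_n$, put $Z_i=\zeta_i$. Otherwise move to a uniformly chosen child and let $Z_i$ be its label.

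The number $\nu$ of moves is binomial with parameters $(n,2^{-k})$. Let $C$ be the set of sibling labels of a branch that extends the walk. It contains no observation, and $P_i(C)=1/2$ at each move. So $S(1_C)=\nu/2$.

Honesty, applied for each $(\zeta,\lambda)$, gives $\Pr(pen_n\ge\nu/2)\ge1-\alpha$. Also $\Pr(\nu/2\ge nr_n)\to1$ as $k\to\infty$. By Lemma 6(b), the unconditional law of the sample is within $1/n$ of $Q^n$. The claim follows. □

### 4.5 Supplementary lemmata

**Lemma 7** (Sauer's lemma; van der Vaart and Wellner 1996, Sect. 2.6) *A class of VC dimension at most $d$ has at most $(l+1)^d$ traces on $l$ points.*

**Lemma 8** (Berbee 1979, applied recursively) *Let $(Z_i)$ be stationary with marginal $Q$, and let $i_1<i_2<\dots$ have gaps of at least $q$. On an extended space there are iid $Z_j^*\sim Q$ with $\Pr(Z_j^*\ne Z_{i_j})\le\beta(q)$. The variable $Z_j^*$ is constructed from $Z_{i_1},\dots,Z_{i_j}$ and auxiliary randomness, without reference to later indices.*

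**Lemma 9** (Basu et al. 2006, Chap. 7 and Theorem 14.16) *Let $D\ge2$.*

(i) *A family of $M$ polynomials of degree at most $D$ in $\ell$ variables has at most $(cMD)^\ell$ sign vectors.*

(ii) *If a subset of $\mathbb R^k\times\mathbb R^\ell$ is determined by the signs of $M$ polynomials of degree at most $D$, its projection on $\mathbb R^\ell$ is determined by the signs of at most $(MD)^{ck\ell}$ polynomials of degree at most $D^{ck}$.*
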